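\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\tl}{\mathsf{TLAE}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\act}{[\mathsf{A}]}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{The price of an irrational standard:\\ lower bounds for reasoning about good instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Van Berkel, Lyon and Pascucci call an instrument good when its past success ratio meets a real threshold $\theta$. We add one such judgment, concerning a fixed agent, atomic action and atomic purpose, to the language of their logic $\tl$, with $0<\theta<1$. In the first part we prove lower bounds. At every irrational threshold, some formulae of polynomial size are satisfiable only after doubly exponential histories. At every quadratic irrational threshold, and at every irrational one whose partial quotients are computable in polynomial space, satisfiability is \textsc{ExpTime}-hard. In the second part we match this complexity bound and show that, at rational thresholds, exponential histories suffice and the logic is \textsc{PSpace}-complete. The logic is recursively axiomatisable exactly when $\theta$ is computable. Our main construction stores a stack in the reading position of a Sturmian word. It also shows that deciding whether a finite automaton accepts a prefix of the Fibonacci word is \textsc{P}-complete.
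\end{abstract}

\noindent\textit{Keywords}: Action logic $\cdot$ Complexity $\cdot$ Continued fractions $\cdot$ Instrumentality $\cdot$ Sturmian words $\cdot$ Temporal logic

\section{Introduction}

An agent who calls a tool good measures her experience against a standard. Building on von Wright \cite{Wri}, van Berkel, Lyon and Pascucci \cite{BLP} analyse such judgments by means of the Temporal Logic of Actions and Expectations, $\tl$. They count the past successes and failures of an action and compare the resulting ratio with a threshold, which may be any real number in the unit interval. Their judgments of goodness are statements about models, and lie outside the language that they axiomatise. This article determines what it costs to bring one of these judgments inside.

Consider the following disagreement:
\begin{quote}
Two campers share a lighter. The first calls it good if it works seven times out of ten. The second has two burners to light, and calls it good if, at the rate observed so far, two strikes in a row would both work at least half of the time.
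\end{quote}
Their thresholds are $7/10$ and $1/\sqrt2=0.707\ldots$ Each camper can check her verdict by elementary arithmetic, and the verdicts seldom differ. One might expect that reasoning with the one standard is much like reasoning with the other. We test this expectation on two questions:
\begin{itemize}
\item[(q1)] \textit{How much experience may be needed to realise a satisfiable description of an agent's judgments?}
\item[(q2)] \textit{How hard is it to tell whether such a description is satisfiable?}
\end{itemize}

Temporal logics with unrestricted frequency operators or averages are known to be undecidable, already for rational constants \cite{BM,BCHK,BDL}. We therefore add a single judgment, so that there is only one ratio to keep track of. An irrational threshold then leads to automata reading Sturmian words. The decidability of acceptance for such words, when they are effectively given, goes back to Sem\"enov \cite{Sem}; see also \cite{BH,CT}. The closest work is that of Berth\'e, Karimov and Vahanwala \cite{BKV}, who show that acceptance depends on a computable number of partial quotients of the slope. These results limit what an automaton can learn about the word. Our main construction shows that one fixed word, known in advance, can supply the automaton with additional \emph{memory}. We know of no earlier result of this kind.

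\paragraph{Contributions.} Let $\tl_\theta$ be the extension of $\tl$ by one judgment of goodness with threshold $\theta\in(0,1)$. Concerning q1, every irrational threshold requires doubly exponential histories (Theorem~\ref{thm:long}), whereas exponential ones suffice at every rational threshold (Theorem~\ref{thm:all}). Concerning q2, our main result is that $\tl_\theta$ is \textsc{ExpTime}-hard for all \emph{explicit} irrational $\theta$ (Theorem~\ref{thm:hard}). This class, specified in Definition~\ref{def:explicit}, contains all quadratic irrationals and $e-2$. The bound is tight, while rational thresholds give \textsc{PSpace}-complete logics. Thus the first camper's logic is \textsc{PSpace}-complete and the second's is \textsc{ExpTime}-complete. Last, $\tl_\theta$ is recursively axiomatisable if and only if $\theta$ is computable.

\paragraph{Outline.} Section~\ref{sec:logic} introduces the logic. In Section~\ref{sec:long} we show how a formula can extract an infinite word from the threshold, and we construct the long histories. Section~\ref{sec:memory} turns this word into a stack. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:closing} lists what remains open.

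\section{A Temporal Logic of Good Instruments: $\tl_\theta$}\label{sec:logic}

\subsection{Language and Semantics}

As in \cite{BLP}, we fix finite non-empty sets of agents and atomic actions. Formulae are given by
\[
\phi::= p\mid \mathfrak e^\alpha\mid \mathfrak d^\alpha_j\mid \G\mid\neg\phi\mid\phi\to\phi\mid\Box\phi\mid\act\phi\mid\blacksquare\phi\mid\Hi\phi .
\]
The constant $\mathfrak d_j^\alpha$ says that $\alpha$ has just performed the $j$th action, and $\mathfrak e^\alpha$ says that her expectations are met. The duals of $\Box,\blacksquare,\Hi$ are $\Diamond,\blacklozenge,\mathsf P$. The atom $\G$ is our only addition.

\begin{definition}[Model \cite{BLP}]
A \emph{model} is a forest of moments, each at finite distance from a root, with a valuation of the variables and of the action and expectation constants. At most one child of each moment is marked as actual. For every moment $w$ we require:
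\begin{itemize}
\item[(i)] if, for each of several distinct agents, a Boolean combination of her action constants holds at some child of $w$, then these combinations hold together at some child of $w$;
\item[(ii)] if $\mathfrak e^\alpha$ holds at some child of $w$, then it fails at another.
\end{itemize}
The operators $\Box$, $\act$, $\blacksquare$ and $\Hi$ quantify universally over the children, the actual child, the parent and the predecessors (proper ancestors), respectively.
\end{definition}

The \emph{history} of $w$ consists of $w$ and its predecessors. The \emph{profile} of a moment is the set of action and expectation constants true there. Conditions (i) and (ii) depend only on the set of profiles of the children. They hold at leaves, and also at moments with a single child at which all $\mathfrak e^\alpha$ fail.

Fix an agent, her expectation constant $\mathfrak e$, one of her action constants $\mathfrak d$, and a variable $o$ for the desired outcome. Following (d15), (d16), (d20) and (d21) of \cite{BLP}, we put:
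\begin{align*}
&\textit{Expectation}& \E&:=\Box((\mathfrak d\wedge\mathfrak e)\to o) \tag{d1}\\
&\textit{Success}& \Su&:=\mathfrak d\wedge\blacklozenge\Box(\mathfrak d\to o) \tag{d2}\\
&\textit{Failure}& \F&:=\mathfrak d\wedge\neg o\wedge\blacklozenge\E \tag{d3}\\
&\textit{Instrument}& \I&:=(\Su\vee\mathsf P\Su)\wedge\E \tag{d4}
\end{align*}
The formulae $\Su$ and $\F$ exclude each other and fail at roots. A moment satisfying either is a \emph{trial}.

\begin{definition}[The logic $\tl_\theta$]
Let $0<\theta<1$, and let the history of $w$ contain $n$ trials, of which $s$ are successes. Then $\G$ holds at $w$ iff $\I$ holds at $w$ and $s\ge\theta n$. A formula is \emph{$\theta$-satisfiable} if it holds at some moment of some model under this reading. $\tl_\theta$ is the set of formulae that hold at all moments of all models.
\end{definition}

This is definition (d28) of \cite{BLP}. The threshold is a parameter of the logic and does not occur in formulae. Our arguments are semantic and do not use the calculus of \cite{BLP}.

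\subsection{Thresholds and Their Words}

The \emph{word of} $\theta$ is the binary sequence $c^\theta=c_1c_2\ldots$, where
\[
c_t:=\lceil t\theta\rceil-\lceil(t-1)\theta\rceil. \tag{d5}
\]
For irrational $\theta=[0;a_1,a_2,\ldots]$ let $p_i/q_i$ be the convergents, with $p_0=0$ and $q_0=1$. We write $\|x\|$ for the distance from $x$ to the nearest integer. We use the following standard facts \cite{Khi}:
\begin{gather}
|p_iq_{i+1}-q_ip_{i+1}|=1,\quad q_{i+2}\ge2q_i,\quad \frac1{2q_{i+1}}<|q_i\theta-p_i|<\frac1{q_{i+1}},\label{eq:cf}\\
\|b\theta\|\ge|q_i\theta-p_i|\quad\text{for }1\le b<q_{i+1}.\label{eq:best}
\end{gather}

\begin{definition}[Explicit threshold]\label{def:explicit}
An irrational $\theta\in(0,1)$ is \emph{explicit} if $i\mapsto a_i$ is computable in polynomial space, where $i$ and $a_i$ are written in binary and the output counts towards the space.
\end{definition}

Quadratic irrationals are explicit, since their expansions are eventually periodic. So is $e-2=[0;1,2,1,1,4,1,1,6,\ldots]$.

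\section{The Length of Experience}\label{sec:long}

Suppose that an instrument fails whenever it has just been judged good, and succeeds whenever it has not. The successive verdicts then spell out $c^\theta$. We combine this observation with the usual encoding of space-bounded computations in temporal logic (cf.\ \cite{SC}).

\begin{definition}[Listener]
A \emph{listener} is a deterministic Turing machine, confined to space polynomial in its input, with an additional instruction that reads the next letter of an infinite binary word.
\end{definition}

\begin{lemma}\label{lem:listen}
Fix a listener. From an input $x$ one can compute in polynomial time a formula $\phi_x$ such that, for every $\theta$, $\phi_x$ is $\theta$-satisfiable iff the listener accepts $x$ when reading $c^\theta$. If it reads $t$ letters before accepting, then every moment satisfying $\phi_x$ has at least $t$ predecessors.
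\end{lemma}

\begin{proof}
Let the machine store the last letter read, initially $c_0:=0$. Encode its configurations by polynomially many variables other than $o$, and let $\mathit{init}$ and $\mathit{acc}$ describe the initial and the accepting configurations. Let $\mathit{step}$ say that the present configuration results from that of the parent by one move, subject to two conditions:
\begin{itemize}
\item[--] if the move reads no letter, then $\neg\Su\wedge\neg\F$ holds;
\item[--] if it reads a letter, then $\Su$ holds in case the previously stored letter is $1$, $\F$ holds in case it is $0$, and the letter obtained is $0$ iff $\G$ holds.
\end{itemize}
This is a polynomial-size Boolean combination of $\Su,\F,\G$, variables, and variables under $\blacklozenge$. Put
\[
\psi:=\E\wedge(\blacksquare\bot\to\mathit{init})\wedge(\blacklozenge\top\to\mathit{step}),\qquad \phi_x:=\mathit{acc}\wedge\psi\wedge\Hi\psi .
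\]
Along a history on which $\psi$ holds, trials correspond to reading moves. We claim that at the $t$th trial there have been $\lceil t\theta\rceil-c_t$ successes and that the letter stored is $c_t$. This holds for $t=0$. If it holds for $t-1$, the $t$th trial adds $c_{t-1}$ successes, making $\lceil(t-1)\theta\rceil=\lceil t\theta\rceil-c_t$. As $\E$ holds and $\lceil t\theta\rceil\ge1$, the atom $\G$ is then true iff $c_t=0$. This proves the claim. Hence the history of a moment satisfying $\phi_x$ encodes the accepting computation on $c^\theta$.

Conversely, lay out an accepting computation as a chain of moments. Make all expectation constants false, make $\mathfrak d$ true exactly after reading moves, and make $o$ true there iff the previously stored letter is $1$. The same count shows that $\phi_x$ holds at the last moment.
\end{proof}

For irrational $\theta$ and $t\ge1$ we have $\lfloor t\theta\rfloor=c_1+\dots+c_t-1$. A listener that has read $t$ letters can therefore keep $t$ and $\lfloor t\theta\rfloor$ modulo a number of polynomial bit length chosen in advance. This lets it follow sums along irrational rotations. Such sums are a classical subject, and it is well known that continued fractions govern their growth (see, e.g., \cite{ADDS}). We need Kesten's theorem \cite{Kes}: if $\beta$ is irrational, $0<\lambda<1$ and $\lambda\notin\mathbb Z+\beta\mathbb Z$, then $\#\{1\le t\le n: t\beta \bmod 1\in[0,\lambda)\}-\lambda n$ is unbounded in $n$.

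\begin{theorem}[Long Histories]\label{thm:long}
There are formulae $\phi_k$, computable in time polynomial in $k$, such that for every irrational $\theta\in(0,1)$ the formula $\phi_k$ is $\theta$-satisfiable, but only at moments with at least $2^{2^k}$ predecessors.
\end{theorem}

\begin{proof}
On input $1^k$ the listener puts $h=2^{k+1}$ and finds a prime $m$ with $h<m\le2h$. Let $f_r(t)=m-1$ if $m$ divides $\lfloor t\theta\rfloor+rt$, and $f_r(t)=-1$ otherwise. For $r=0,\dots,m-1$ in turn, the listener plays a round: it adds up $f_r(t)$ over successive letters until the sum exceeds $(h+1)m^4$ in absolute value. After the last round it accepts. Every round ends, by Kesten's theorem for $\beta=(\theta+r)/m$ and $\lambda=1/m$. By Lemma~\ref{lem:listen}, it remains to find a long round.

Since $p_j$ and $q_j$ are coprime, at most one $r$ satisfies $m\mid p_j+rq_j$. As $m>h$, we can fix an $r$ for which this fails for all $0\le j<h$.

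Let $j<h$, and consider an interval of integers whose length is a multiple of $mq_j$ and is less than $mq_{j+1}$. It splits into progressions $t,t+q_j,\dots,t+(m-1)q_j$. If $\lfloor(t+iq_j)\theta\rfloor=\lfloor t\theta\rfloor+ip_j$ for all $i<m$, then the residue tested by $f_r$ takes each value once, so the progression contributes $0$. Otherwise $t\theta \bmod 1$ lies in a fixed arc of length at most $(m-1)|q_j\theta-p_j|$. By \eqref{eq:best}, this happens for at most $m$ out of any $q_{j+1}$ consecutive values of $t$, and hence for at most $m^2$ progressions. Each contributes at most $m^2$ in absolute value. So the sum over the interval has absolute value at most $m^4$.

Any interval of length less than $mq_h$ splits greedily into one such interval for each $j<h$ and a remainder shorter than $m$. The sum over it is therefore at most $(h+1)m^4$ in absolute value. Thus round $r$ reads at least $mq_h\ge2^{h/2}=2^{2^k}$ letters.
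\end{proof}

\section{Experience as a Memory}\label{sec:memory}

A listener cannot write on $c^\theta$ or return to an earlier letter. It can, however, decide when to stop reading. We construct exponentially many clocks, each much slower than the one before, whose current half-period can be detected from the word. To store a bit, the listener waits until a clock shows it. It may then forget the bit and work with faster clocks, during which the slow one hardly moves.

\subsection{Tuning the Clocks}

Fix an explicit $\theta$ and let $h\ge2$ be the number of clocks wanted. We call a quantity \emph{small} if it is at most $2^{\mathrm{poly}(\log h)}$. Put
\[
J=20h+2,\quad A=1+\max_{i\le J}a_i,\quad \Lambda=1+J\lceil\log_2A\rceil,\quad K=1000\Lambda .
\]
These numbers are small and computable in space $\mathrm{poly}(\log h)$. We have $q_{i+1}\le Aq_i$ for $i<J$, and $1+\log_2q_J\le\Lambda$. For $1\le k\le h$, let $j(k)$ be the first index $j\in\{20k,20k+1\}$ with $q_j$ odd. It exists by \eqref{eq:cf}.

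\begin{lemma}\label{lem:tune}
In space $\mathrm{poly}(\log h)$ one can compute a small prime $m>1000$ and, given $k\le h$, a number $0\le r<2m$ with the following properties. For $p=p_{j(k)}$, $q=q_{j(k)}$ and $\beta=(\theta+r)/(2m)$,
\[
2m\mid p+rq\qquad\text{and}\qquad\|b\beta\|\ge\frac K{2mb}\quad\text{for }1\le b<q .
\]
\end{lemma}

\begin{proof}
Put $D_{i,j}=p_iq_j-q_ip_j$. Consider the list consisting of $q_0,\dots,q_J$ and the integers
\[
\lambda D_{i,j}+\lambda'D_{i+1,j}\qquad(0\le i<j\le J,\ \ \lambda,\lambda'\in\mathbb Z,\ \ |\lambda|,|\lambda'|\le KA+1).
\]
Let $m$ be the least prime above $1000$ that divides no non-zero entry. The length of the list and the bit lengths of its entries are small. So the number of excluded primes is small, and so is $m$, as the $\ell$th prime is $O(\ell\log\ell)$. The recurrences for $p_i$ and $q_i$ let us compute any entry modulo any small number within the space bound. An entry of at most $\ell$ bits is zero iff the first $\ell$ primes divide it. Hence $m$ can be found by search. Since $q$ is coprime to $2m$, we can also find $r$ with $2m\mid p+rq$.

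Suppose that $|b\beta-a'|<K/(2mb)$ for some $1\le b<q$ and some integer $a'$. With $a=2ma'-br$ we obtain $|b\theta-a|<K/b$ and $2m\mid aq-bp$. Moreover $aq-bp\ne0$, because $b<q$ and $p,q$ are coprime. Choose $i<j(k)$ with $q_i\le b<q_{i+1}$. For $l\in\{i,i+1\}$,
\[
|aq_l-bp_l|\le q_l|a-b\theta|+b|q_l\theta-p_l|\le KA+1 .
\]
By \eqref{eq:cf} and Cramer's rule, $(a,b)=\lambda(p_i,q_i)+\lambda'(p_{i+1},q_{i+1})$ for integers with $|\lambda|,|\lambda'|\le KA+1$. So $aq-bp$ is a non-zero entry of the list divisible by $m$, a contradiction.
\end{proof}

Fix $k$, with $p,q,r,\beta$ as above. Let $\sq$ be the function of period $1$ that equals $+1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. After $t\ge1$ letters the listener knows $\sq(t\beta)$, which is $+1$ iff $(\lfloor t\theta\rfloor+rt)\bmod 2m$ is less than $m$. Put
\[
\eta=\frac{q\theta-p}{2m},\qquad T_k=\frac1{2|\eta|},\qquad B=\lfloor m/60\rfloor .
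\]
By \eqref{eq:cf}, $mq_{j(k)+1}<T_k<2mq_{j(k)+1}$. Since $j(k+1)\ge j(k)+19$, it follows that
\begin{equation}\label{eq:T}
T_k>60Bq\qquad\text{and}\qquad T_{k+1}\ge256\,T_k\quad(\text{if }k<h).
\end{equation}

\begin{definition}[Phase]
The \emph{phases} of clock $k$ are the real intervals $(iT_k,(i+1)T_k)$, for $i\ge0$. The \emph{sign} of a phase is the constant value of $\sq(t\eta)$ on it.
\end{definition}

The signs alternate. As $T_k$ is irrational, every positive integer lies in a phase. The next lemma shows that the sign is visible as a slight bias of $\sq(t\beta)$.

\begin{lemma}\label{lem:wave}
If the integers $t\le t'$ lie in one phase, of sign $\sigma$, then
\[
\Bigl|\sum_{i=t+1}^{t'}\sq(i\beta)-\sigma\,\frac{t'-t}q\Bigr|\le B .
\]
\end{lemma}

\begin{proof}
First let $t'=t+q$. Since $q$ is odd,
\begin{equation}\label{eq:sq}
\sum_{i=0}^{q-1}\sq(y+i/q)=\sq(qy).
\end{equation}
Indeed, both sides have period $1/q$. For $0\le qy<\frac12$ exactly $(q+1)/2$ terms are positive, and for $\frac12\le qy<1$ exactly $(q-1)/2$ are.

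We have $q\beta=P+\eta$, where $P=(p+rq)/(2m)$ is an integer coprime to $q$. Fix $1\le i\le q$. As $y$ runs from $0$ to $i$, the point $t\beta+iP/q+y\eta/q$ moves to $(t+i)\beta$. Multiplied by $q$, it equals $(t+y)\eta$ modulo $1$. This is never a multiple of $\frac12$, because $t+y$ stays in the phase. So the point itself is never a multiple of $\frac12$, and $\sq((t+i)\beta)=\sq(t\beta+iP/q)$. Summing over $i$ and using \eqref{eq:sq} gives exactly $\sq(qt\beta)=\sq(t\eta)=\sigma$.

It remains to bound a sum of $\ell<q$ consecutive terms. We use the Denjoy--Koksma inequality \cite[VI.3]{Her}. For $\sq$, which has mean $0$ and variation $4$, it states that if $a,b$ are coprime and $|\beta-a/b|<1/b^2$, then any $b$ consecutive terms sum to at most $4$ in absolute value. By Dirichlet's theorem there are coprime $a,b$ with $1\le b\le\ell$ and $|b\beta-a|<1/\ell$. Lemma~\ref{lem:tune} gives $\ell/b<2m/K$. Removing $\lfloor\ell/b\rfloor$ blocks of length $b$ thus changes the sum by at most $8m/K$, and leaves fewer than $\ell/2$ terms. After at most $\Lambda$ such steps no terms remain. The sum is therefore at most $8m\Lambda/K=m/125$ in absolute value.

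In general, split the sum into blocks of length $q$ and a remainder. The error is at most $m/125+1\le B$.
\end{proof}

\subsection{Storing and Recalling}

From now on the listener computes $m$, reads one letter, and keeps $t$ and $\lfloor t\theta\rfloor$ modulo $2m$. The following procedures share no other information about the computation.

\begin{lemma}\label{lem:cell}
There are procedures $\mathrm{write}(k,\sigma)$ and $\mathrm{read}(k)$, for $k\le h$ and $\sigma=\pm1$, running in space $\mathrm{poly}(\log h)$, such that:
\begin{itemize}
\item[(i)] $\mathrm{write}(k,\sigma)$ consumes at most $4T_k$ letters, and $\mathrm{read}(k)$ fewer than $T_k/4$;
\item[(ii)] if $\mathrm{read}(k)$ starts at most $T_k/4$ letters after $\mathrm{write}(k,\sigma)$ has ended, it returns $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
The procedure $\mathrm{read}(k)$ adds up $\sq(t\beta)$ over the next letters until the sum reaches $\pm3B$, and returns its sign. By Lemma~\ref{lem:wave}:
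\begin{itemize}
\item[($*$)] a read that starts and ends in the same phase returns the sign of that phase.
\end{itemize}
Over $7Bq$ steps inside one phase the sum would change by at least $6B$, which is impossible during a read. So a read spends fewer than $7Bq$ steps inside any phase. By \eqref{eq:T}, it meets at most two phases and takes fewer than $14Bq<T_k/4$ steps.

The procedure $\mathrm{write}(k,\sigma)$ repeats $\mathrm{read}(k)$ until it obtains $-\sigma$, and then repeats it until it obtains $\sigma$. A phase of sign $-\sigma$ begins within $2T_k$ steps. This phase and the next each contain a complete read, unless the procedure has already stopped. By ($*$), it stops within $4T_k$ steps.

The last two reads return $-\sigma$ and $\sigma$, and together take fewer than $T_k/2$ steps. By ($*$), they contain a boundary between phases, necessarily just one. One of the two reads avoids this boundary, and ($*$) applied to that read shows that the boundary begins a phase of sign $\sigma$. Hence the write ends in the first half of a phase of sign $\sigma$. A read as in (ii) lies in the same phase and returns $\sigma$.
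\end{proof}

It is Cook's insight \cite{Cook} that a stack lets a space-bounded machine simulate exponentially more time. Our stack forgets its entries after a while, so we must check that each is recalled soon enough.

\begin{theorem}[Lower Bound]\label{thm:hard}
For every explicit $\theta$, the $\theta$-satisfiability problem is \textsc{ExpTime}-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:listen}, it suffices to simulate a deterministic one-tape machine with time bound $\tau=2^{\mathrm{poly}(|x|)}$ by a listener reading $c^\theta$. Let $Z(y,i)$ be the content of tape square $i\in\mathbb Z$ after $y$ steps, including the state if the head is there. Then $Z(0,i)$ is given by the input, and $Z(y,i)$ is a fixed function of $Z(y-1,i-1)$, $Z(y-1,i)$ and $Z(y-1,i+1)$. We may assume that $Z(\tau,0)$ determines acceptance.

Evaluate $Z(y,i)$ by three recursive calls. During each call we must remember which of the three it is, and the results of the earlier ones. This \emph{frame} has a constant number $f$ of bits. Take $h=f\tau$. Before a call, write the frame on the clocks $fy,fy-1,\dots,f(y-1)+1$, in that order, and erase it from the work space. After the call, read these clocks in the opposite order. The caller's pair $(y,i)$ is recovered from the frame and the pair of the call. The work space thus holds one pair, one frame, one returned value and the data for Lemma~\ref{lem:cell}. This is polynomial in $|x|$.

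Put $T_0=0$. We show by induction on $y$ that the evaluation of $Z(y,i)$, whenever it starts, is correct and consumes at most $20T_{fy}$ letters. For $y=0$ it consumes none. Let $y>0$ and $f(y-1)<k\le fy$. By \eqref{eq:T} and the induction hypothesis, the number of letters between the write and the corresponding read on clock $k$ is at most
\[
5\sum_{l<k}T_l+20T_{f(y-1)}\le26T_{k-1}\le T_k/4 .
\]
So every bit of the frame is recalled correctly. Each of the three calls, with its writes and reads, consumes at most $5T_{fy}+26T_{fy-1}\le6T_{fy}$ letters. This completes the induction.
\end{proof}

\section{Decidability and Complexity of $\tl_\theta$}\label{sec:upper}

We now show that Theorem~\ref{thm:hard} is tight. We reduce models to runs with one real-valued counter, reduce these runs to a finite automaton reading $c^\theta$, and bound how much of $c^\theta$ that automaton needs.

\subsection{From Models to Runs}

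Fix a formula $\phi$. Let $\Sigma$ consist of all constants and all subformulae of $\phi,\Su,\F,\I,\G$. The \emph{depth} of a formula is its nesting depth of $\Box$ and $\act$, where $\G$ has depth $1$. Let $D$ be one more than the depth of $\phi$.

A \emph{type} is a subset $X\subseteq\Sigma$ that respects the Boolean connectives and does not contain both $\Su$ and $\F$. Its \emph{vector} is $(1,1)$ if $\Su\in X$, $(1,0)$ if $\F\in X$, and $(0,0)$ otherwise. A \emph{root type} contains all formulae $\blacksquare\psi$ and $\Hi\psi$ of $\Sigma$. For $z=(n,s)\in\mathbb Z^2$ we write $n(z)=n$ and $\wt z=s-\theta n$. We call $\wt z$ the \emph{weight} and $\lfloor\wt z\rfloor$ the \emph{level} of $z$.

Consider a tree labelled by types, with a root type at the root and at most one actual child per node. By induction on formulae, it is a model whose labels record the true formulae of $\Sigma$ iff the following hold:
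\begin{itemize}
\item[(C1)] for a child $Y$ of $X$: $\blacksquare\psi\in Y$ iff $\psi\in X$, and $\Hi\psi\in Y$ iff $\psi,\Hi\psi\in X$;
\item[(C2)] $\Box\psi\in X$ iff all children contain $\psi$; $\act\psi\in X$ iff the actual child, if any, contains $\psi$; and the profiles of the children satisfy (i) and (ii);
\item[(C3)] $\G\in X$ iff $\I\in X$ and the vectors along the history of the node have total weight at least $0$.
\end{itemize}

The \emph{view} of a real number $x$ is $\{(n,s):0\le s\le n\le D,\ x+\wt(n,s)\ge0\}$. If the history of a node has weight $x$, this view gives the signs needed in (C3) for the node and its descendants up to $D$ steps below.

\begin{definition}[Run]
The \emph{states} are the types and two \emph{final} states, with vectors $(1,0)$ and $(1,1)$. For a view $V$ we define a relation $\to_V$.
\begin{itemize}
\item[--] For types, $X\to_VY$ if there is a labelled tree of depth at most $D$, with top $X$ and a distinguished childless child $Y$, that satisfies (C1), and satisfies (C2) and (C3) at all nodes but $Y$. Signs are taken from $V$.
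\item[--] For a type $X$ and final $Y$, $X\to_VY$ if $\phi\in X$ and there is such a tree with no distinguished child.
\item[--] For final $X$ and $Y$, always $X\to_VY$.
\end{itemize}
A \emph{step} leads from $(X,z)$ to $(Y,z')$ if $X\to_VY$ for the view $V$ of $\wt z$, and $z'-z$ is the vector of $Y$. A \emph{run} is a sequence of steps from a root type with $z=(0,0)$ to a final state with $z$ of level $0$.
\end{definition}

\begin{lemma}\label{lem:run}
The formula $\phi$ is $\theta$-satisfiable iff there is a run. A run of length $\ell$ yields a moment satisfying $\phi$ with at most $\ell$ predecessors. The relation $X\to_VY$ is decidable in polynomial space.
\end{lemma}

\begin{proof}
Given a run, glue the witnessing trees along their distinguished children. The result satisfies (C1)--(C3), and its last distinguished node (or its root, if there is none) contains $\phi$.

Conversely, let $\phi$ hold at $w$. Let $d(v)$ be the least number of forward steps leading from the history of $w$ to $v$, and keep only the moments with $d(v)\le D$. Each of them keeps all its children or none, so we obtain a model. The value of $d$ does not increase on passing to a predecessor, and increases by at most one on passing to a child. By induction, a formula of depth $j$ keeps its truth value at $v$ whenever $d(v)+j\le D$. Here one treats $\G$-free formulae first, and then uses that $\G$ is determined by $\Su,\F,\I$ along the history. So $\phi$ still holds at $w$.

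The types along the history of $w$ in the new model give steps up to a final state. From there the level can be driven to $0$, since each step changes it by at most one.

For the last claim, each node of a witnessing tree needs only its distinguished and actual children, one child for each profile, and one for each false $\Box$-formula. Such a tree can be guessed and checked depth first in polynomial space.
\end{proof}

\subsection{From Runs to Automata}

Let $N=2^{O(|\phi|)}$ be the number of states, and put $L=D+N$ and $C=L+N+2$. All $x\ge D$ have the same view; let $\Gamma^+$ be the graph of $\to_V$ for this view. Define $\Gamma^-$ likewise for $x\le-D$. The vector of a walk is the sum of the vectors of the states it enters. We abbreviate a high excursion by a rising cycle, a connecting walk and a falling cycle, as Haase et al.\ \cite{HKOW} do for integer counters.

\begin{definition}[Jump, Summary]
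An \emph{upper jump} leads from $(X,z)$ to $(Y,z')$ if $n(z)\le n(z')$, both weights are at least $L$, and $\Gamma^+$ contains:
\begin{itemize}
\item[--] closed walks $\gamma$ at $X$ and $\gamma'$ at $Y$, of length at most $N$, whose vectors $u,v$ satisfy $\wt u>0>\wt v$;
\item[--] a walk $\pi$ from $X$ to $Y$ whose vector is congruent to $z'-z$ modulo $\mu:=|\det(u,v)|$.
\end{itemize}
A \emph{lower jump} is defined in the same way, with weights below $-L$, the graph $\Gamma^-$, and $\wt u<0<\wt v$. A \emph{summary} is like a run, except that it may use jumps as well as steps, and all its levels lie in $[-C,C]$.
\end{definition}

Note that $1\le\mu\le N^2$.

\begin{lemma}\label{lem:jump}
There is a run iff there is a summary. For fixed rational $\theta$, there is in that case a run of length polynomial in $N$ and $D$.
\end{lemma}

\begin{proof}
We treat upper jumps; lower jumps are handled in the same way. In a run, take a maximal segment of weight at least $L$ whose level somewhere exceeds $C$. Its initial part, up to the first point of level $C$, gains weight more than $N$. This part decomposes into a simple path, of weight less than $N$, and simple cycles. So it visits a state on a simple cycle of $\Gamma^+$ of positive weight. Likewise the final part, from the last point of level $C$, visits a state on a simple cycle of negative weight. Replace the portion between these two visits by a jump. Doing so in all such segments gives a summary.

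Conversely, we eliminate jumps one at a time. For every $\varepsilon>0$ there are $y\in\mathbb Z^2$ with $0\le\wt y<\varepsilon$ and $n(y)$ arbitrarily large. Views and levels are right-continuous step functions of the weight. So, for small enough $\varepsilon$, adding $\mu y$ to the target $z'$ of the jump and to all later points preserves their levels and all later steps and jumps.

Let $W$ be $z'+\mu y-z$ minus the vector of $\pi$. Then $W\in\mu\mathbb Z^2\subseteq\mathbb Zu+\mathbb Zv$. In fact $W=iu+jv$ for the integers
\begin{equation}\label{eq:ij}
i=\frac{n(v)\wt W-n(W)\wt v}\mu,\qquad j=\frac{n(W)\wt u-n(u)\wt W}\mu .
\end{equation}
As $n(y)$ grows, $\wt W$ stays bounded, so $i$ and $j$ tend to $+\infty$. Follow the walk $\gamma^i\pi\gamma'^j$ from $(X,z)$ to $(Y,z'+\mu y)$. Each copy of $\gamma$ starts, and each copy of $\gamma'$ ends, at weight at least $L$. On these copies the weight therefore stays at least $L-N=D$. It does so on $\pi$ too, once $i\wt u$ exceeds the length of $\pi$. Hence the walk consists of genuine steps.

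Now let $\theta=p/q$. If two points of a summary have the same state and weight, delete the portion between them and translate the rest. This leaves at most $Nq(2C+1)$ points. Each $\pi$ can be chosen of length at most $N\mu^2$. We may take for $y$ any integer multiple of $(q,p)$, as these have weight $0$, and so we can prescribe $n(W)$ to within $\mu q$. Non-zero weights have absolute value at least $1/q$. By \eqref{eq:ij}, polynomially bounded $n(W)$, $i$ and $j$ suffice.
\end{proof}

\begin{lemma}\label{lem:nfa}
There is a nondeterministic finite automaton $\mathcal A$, with silent moves and $2^{O(|\phi|)}$ states, that accepts a prefix of $c^\theta$ iff $\phi$ is $\theta$-satisfiable. Given access to the signs of $s-\theta n$ for $0\le s\le n\le N$, its transitions are decidable in polynomial space.
\end{lemma}

\begin{proof}
The automaton guesses a summary. At the point $(X,(n,s))$ it has read $n+D$ letters. It stores $X$, the level $l=s-\lceil n\theta\rceil$, and the buffer $c_{n+1}\ldots c_{n+D}$. These determine the view, which contains $(n',s')$ iff $l+s'\ge c_{n+1}+\dots+c_{n+n'}$. A step with vector $(1,s')$ adds $s'-c_{n+1}$ to the level and advances the buffer. A step with vector $(0,0)$ is silent.

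For a jump, the automaton guesses the new state, the new level $l'$, the modulus $\mu$, and a residue of $z'-z$ for which suitable walks exist. It then advances the buffer any number of times, counting modulo $\mu$ the letters and the ones that leave it. If these numbers are $b$ and $b_1$, then $z'-z=(b,\,l'-l+b_1)$, so the residue can be checked. The existence of the walks is decidable in polynomial space by guessing them edge by edge. Lemmas~\ref{lem:run} and~\ref{lem:jump} complete the proof.
\end{proof}

\subsection{How Much of the Threshold Matters}

Let $\theta$ be irrational. Put $d_1=a_1-1$ and $d_k=a_k$ for $k\ge2$. Let $\tau_k$ be the morphism $0\mapsto0^{d_k}1$, $1\mapsto0$, and let $U_k=\tau_1\cdots\tau_k(0)$. Thus $U_k=U_{k-1}^{d_k}U_{k-2}$, with $U_0=0$ and $U_{-1}=1$. It is classical that $|U_k|=q_k$ and that $1U_k$ is a prefix of $c^\theta$ for $k\ge1$ \cite[Ch.~2]{Lot}.

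We also use two results of Jecker \cite[Theorems 1 and 2]{Jec} on $\nu\times\nu$ Boolean matrices. Put $M=(\nu^2+\nu+2)/2$ and $R=(2\cdot2^{4\nu^2})^M$.
\begin{itemize}
\item[(J1)] Every sequence of $R$ matrices has two adjacent non-empty blocks whose products are the same idempotent.
\item[(J2)] A sequence of idempotents $e_0=\mathrm{Id},e_1,\ldots$ with $e_ie_{i+1}=e_{i+1}e_i=e_{i+1}\ne e_i$ has at most $M$ terms.
\end{itemize}
The existence of some bound in the next lemma follows from \cite{BKV,Sem}. We need the bound to be polynomial.

\begin{lemma}\label{lem:depth}
There is a computable bound $k=O(\nu^6)$, independent of the irrational $\theta$, such that a nondeterministic automaton with $\nu$ states that accepts a prefix of $c^\theta$ accepts a prefix of $1U_k$.
\end{lemma}

\begin{proof}
Remove silent moves and add loops to the accepting states, so that extensions of accepted words are accepted. Write $[w]$ for the transition matrix of a word $w$; it determines whether $w$ is accepted. For $k\ge1$ let $c^{(k)}=\lim_l\tau_{k+1}\cdots\tau_l(0)$. This word begins with $0$ and equals $\tau_{k+1}(c^{(k+1)})$.

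Put $g=2\lceil\log_2R\rceil+3=O(\nu^4)$ and $k_i=1+ig$. We construct words $v_i$, morphisms $\sigma_i$ and idempotents $e_i$ such that, for $b\in\{0,1\}$,
\begin{gather*}
c^\theta=v_i\,\sigma_i(c^{(k_i)}),\qquad[\sigma_i(b)]=e_i[\sigma_i(b)]e_i,\\
|\sigma_i(b)|=q_{k_i-b},\qquad|v_i|\le(i+1)q_{k_i}.
\end{gather*}
Start with $v_0=1$, $\sigma_0=\tau_1$ and $e_0=\mathrm{Id}$. Given stage $i$, let
\[
\rho=\sigma_i\tau_{k_i+1}\tau_{k_i+2},\qquad\chi=\tau_{k_i+3}\cdots\tau_{k_i+g}.
\]
The word $\chi(1)$ is a prefix of $\chi(0)$ and has length at least $2^{(g-3)/2}\ge R$. By (J1) we can write $\chi(b)=xyy'z_b$ for both $b$, where $y,y'$ are non-empty and $[\rho(y)]=[\rho(y')]$ is an idempotent $e_{i+1}$. Then
\[
v_{i+1}=v_i\,\rho(xy),\qquad\sigma_{i+1}(b)=\rho(y'z_bxy)
\]
have the four required properties.

Both images of $\tau_{k_i+1}\tau_{k_i+2}$ contain both letters. So $e_{i+1}$ is a product of $[\sigma_i(0)]$ and $[\sigma_i(1)]$ in which both occur. In particular $e_ie_{i+1}=e_{i+1}e_i=e_{i+1}$, and by (J2) we have $e_{i+1}=e_i$ for some $i<M$. For this $i$, the two matrices generate a finite monoid with identity $e_i$. In a finite monoid every factor of the identity is invertible, so this monoid is a group.

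If some prefix of $c^\theta$ is accepted, then so is $v_i\sigma_i(w)$ for some non-empty $w$. Since we have a group, there is a $w'$ with $[\sigma_i(ww')]=[\sigma_i(0)]$. The word $v_i\sigma_i(ww')$ is accepted, hence so is $v_i\sigma_i(0)$. The latter is a prefix of $c^\theta$ of length at most $(i+2)q_{k_i}\le q_{k_i+2i+2}$. So $k=M(g+2)+1$ suffices.
\end{proof}

We call $\theta$ \emph{computable} if the set of rationals at least $\theta$ is decidable. We call a logic \emph{recursively axiomatisable} if it is recursively enumerable, as it must be if it has a sound and weakly complete effective calculus.

\begin{theorem}[Classification]\label{thm:all}
Let $0<\theta<1$.
\begin{itemize}
\item[(i)] If $\theta$ is rational, then $\tl_\theta$ is \textsc{PSpace}-complete, and every $\theta$-satisfiable $\phi$ holds at a moment with $2^{O(|\phi|)}$ predecessors.
\item[(ii)] If $\theta$ is an explicit irrational, then $\tl_\theta$ is \textsc{ExpTime}-complete.
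\item[(iii)] $\tl_\theta$ is decidable iff it is recursively axiomatisable, iff $\theta$ is computable.
\end{itemize}
\end{theorem}

\begin{proof}
Both complexity classes are closed under complement, so we may consider satisfiability.

(i) The word $c^\theta$ is periodic. We can therefore guess an accepting path of $\mathcal A$ in polynomial space and apply Savitch's theorem. Hardness is Lemma~\ref{lem:listen} for listeners that read nothing. The bound on histories follows from Lemmas~\ref{lem:run} and~\ref{lem:jump}.

(ii) Hardness is Theorem~\ref{thm:hard}. No fraction with denominator at most $N$ lies between two consecutive convergents with denominators above $N$. So we can compute the signs needed in Lemma~\ref{lem:nfa}, and construct $\mathcal A$, in exponential time. Modify $\mathcal A$ as in the proof of Lemma~\ref{lem:depth}. It remains to test whether it accepts $1U_k$, for an exponential $k$. The recurrence $[U_i]=[U_{i-1}]^{d_i}[U_{i-2}]$, with repeated squaring, does this in exponential time.

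(iii) If $\theta$ is computable, then either (i) applies, or its partial quotients are computable and the algorithm of (ii) applies. Decidability implies enumerability. Finally, suppose that $\tl_\theta$ is enumerable. For $1\le s\le n$ let $\chi_{s,n}$ say that $\E$ holds and that the history consists of a root, $s$ successes and $n-s$ failures, in this order. This formula is satisfiable in a chain. So $\chi_{s,n}\to\G$ is valid iff $s/n\ge\theta$, and $\chi_{s,n}\to\neg\G$ is valid iff $s/n<\theta$. Waiting for one of the two to be enumerated decides the comparison.
\end{proof}

\begin{corollary}
Fix a quadratic irrational $\theta\in(0,1)$. Deciding whether a given finite automaton accepts a prefix of $c^\theta$ is \textsc{P}-complete under logarithmic-space reductions, for deterministic and for nondeterministic automata. The same holds for the Fibonacci word.
\end{corollary}

\begin{proof}
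Membership follows from Lemma~\ref{lem:depth} and the recurrence for $[U_i]$. For hardness, repeat the proof of Theorem~\ref{thm:hard} with a polynomial time bound $\tau$ and a read-only input. The $a_i$ are eventually periodic, so every quantity called small is now polynomial in $|x|$, and the listener uses logarithmic work space. Take as states its configurations that request a letter, together with an accepting and a rejecting sink. The transitions are computed in logarithmic space by simulating up to the next request, with a step counter to detect loops. This deterministic automaton accepts a prefix of $c^\theta$ iff $x$ is accepted. Last, for $\theta=(3-\sqrt5)/2$, the word $c^\theta$ is the Fibonacci word preceded by a single $1$.
\end{proof}

\section{Closing Remarks}\label{sec:closing}

One judgment of goodness can be added to $\tl$ without losing axiomatisability for precisely the computable thresholds. It can be added while keeping histories of exponential length for precisely the rational ones. In particular, at no irrational threshold can all satisfiable formulae be given models whose moments are subsets of a closure of polynomial size, as in a Fischer--Ladner construction. The formulae in our lower bounds, when satisfiable, have linear models in which one agent uses one action. Their difficulty therefore does not depend on branching time or on the interaction of agents.

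Theorem~\ref{thm:long} covers every irrational threshold, but we have proved \textsc{ExpTime}-hardness only for explicit ones. Lemma~\ref{lem:tune} needs a small prime that avoids certain determinants, and such a prime may fail to exist when the partial quotients are very large and highly divisible. We do not know whether $\tl_\theta$ is \textsc{ExpTime}-hard for every irrational $\theta$. A concrete open case is $\theta=2^{-1/3}$, the standard of a camper with three burners.

\end{document}
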